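Claude

*Autonomous unpublished manuscript*

Research Note

# A three-layer proof that finding MAPs for belief networks is NP-hard

**Abstract**

Shimony proved that finding a most probable instantiation of all the variables of a belief network is NP-hard, even with binary variables, no evidence, in-degree and out-degree at most 2, and logarithmic depth. We give a short proof that obtains all these restrictions from a single reduction. The roots of our network are fair coins, and every other node copies, or negates, a randomly chosen parent. The network has only three layers. Unless P = NP, neither degree bound nor the number of layers can be lowered while the other two bounds are kept.

*Keywords.* Belief networks; Most probable explanation; NP-completeness; Set splitting

## 1. Introduction

A sparse belief network describes a distribution over exponentially many instantiations by means of a few small tables. The probability of any one instantiation is easy to compute, but finding the most probable one, the MAP or most probable explanation, is NP-hard. Shimony [10] proved this for binary variables and empty evidence, and showed that the decision version is NP-complete. He then extended the result to networks with in-degree and out-degree at most 2 and logarithmic depth. Our subject is this full statement.

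Shimony reduces from vertex cover. Biased roots measure the size of a cover, OR nodes check the edges, and a tree of AND nodes collects the checks. A bank of "probability drain" nodes then makes any failed check cost more than the roots could gain. A second transformation lowers the out-degree by inserting trees of "follower" nodes.

Shorter arguments are known for weaker statements. The usual one [2,6] follows Cooper [1] in evaluating a Boolean formula on uniform roots, and it needs the output to be observed as evidence. The closest argument to ours avoids evidence by reducing from MAX-2-SAT. It gives each clause a node that is surely true if the clause holds, and is a fair coin otherwise. (We attribute this argument, from memory, to de Campos [3].) It is about as short as the proof below, but leaves the out-degree unbounded. To reach the full statement, one must still build the follower trees, check that they preserve the optimum, and bound their size and depth.

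The proof given here has no second stage, no trees and no logic gates. All non-root nodes obey one rule, which both tests two bits for equality and passes their common value on. The arcs are given by two permutations, so the degree bounds are immediate and the depth is constant. The only counting needed is that two of any three bits are equal.

Several ingredients are borrowed. Penalizing a violation by a coin toss is the idea of Shimony's drain nodes, and uniform roots come from [1]. Linking the occurrences of a variable in a cycle is a standard device [11]. So is the triangle that detects three unequal bits, familiar from the reduction of not-all-equal satisfiability to maximum cut [7]. Copying a random neighbour is the update rule of the voter model. Our contribution is the network that combines them.

Sections 2 and 3 fix the notation and state the theorem. Section 4 proves it, and Section 5 shows that its topological bounds are tight and that zero probabilities can be avoided.

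## 2. Belief networks

A belief network is a directed acyclic graph whose nodes $v_1,\dots,v_n$ are random variables, here with values in $\{0,1\}$. Each node $v$ carries a table of rational numbers $P(v\mid\pi(v))$, where $\pi(v)$ is its set of parents. An instantiation $\mathcal A$ of all the nodes has probability

$$P(\mathcal A)=\prod_{i=1}^{n}P(v_i\mid\pi(v_i)), \tag{1}$$

with each term evaluated at $\mathcal A$. We call the $i$th term the *factor* of $v_i$. As in [10], the *depth* is the number of nodes on a longest directed path.

## 3. The MAP problems

We keep the names used in [10]. Given a network and some evidence, MAPBNET asks for an instantiation of all the nodes with the largest conditional probability. Given a network and a rational number $p$, MAPBNETD asks whether some instantiation has $P(\mathcal A)\ge p$.

**Theorem.** *MAPBNETD is NP-complete, and MAPBNET is NP-hard, even when all of the following hold:*

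- *The evidence is empty and the variables are binary.*
- *Every node has at most two parents and at most two children.*
- *The depth is 3.*
- *Every table entry is $0$, $\frac12$ or $1$.*

## 4. Hardness of MAPBNET: proof

### 4.1. *Definition of set splitting*

An instance of set splitting (SS) is a list of $m\ge1$ triples

$$(s_1,s_2,s_3),\ (s_4,s_5,s_6),\ \dots,\ (s_{3m-2},s_{3m-1},s_{3m})$$

of elements of a finite set $S$. A *splitting* is a colouring $\chi:S\to\{0,1\}$ under which every triple receives both colours. Deciding whether a splitting exists is NP-complete, a result of Lovász listed as problem SP4 in [4]. It is stated there for sets of size at most 3, and we write a smaller set as a triple by repeating an element. Elements may occur any number of times.

Define two permutations of the positions $1,\dots,3m$:

- $\sigma$ sends each position to the cyclically next position holding the same element.
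- $\tau$ sends each position to the cyclically next position in the same triple.

For example, the list $(a,b,c),(a,b,d)$ has $\sigma=(1\,4)(2\,5)(3)(6)$ and $\tau=(1\,2\,3)(4\,5\,6)$.

### 4.2. *Transforming SS to MAPBNETD*

For each position $i$, create three nodes $X_i,Y_i,Z_i$ with the following parents and tables:

$$
\begin{aligned}
P(X_i=1)&=\tfrac12,\\
P(Y_i=1\mid X_i,X_{\sigma(i)})&=\tfrac12\bigl(X_i+X_{\sigma(i)}\bigr),\\
P(Z_i=1\mid Y_i,Y_{\tau(i)})&=\tfrac12\bigl(Y_i+(1-Y_{\tau(i)})\bigr).
\end{aligned}\tag{2}
$$

If $\sigma(i)=i$, then $Y_i$ has the single parent $X_i$. Thus each non-root node has two input bits. It takes their common value if they agree, and tosses a fair coin if they differ.

The network has $9m$ nodes in three layers and can be built in polynomial time. The children of $X_i$ are $Y_i$ and $Y_{\sigma^{-1}(i)}$, and those of $Y_i$ are $Z_i$ and $Z_{\tau^{-1}(i)}$. All the restrictions of the theorem therefore hold.

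In any instantiation, the factors in Eq. (1) are as follows.

**(a)** The $X$ factors have product $2^{-3m}$.

**(b)** The factor of $Y_i$ is at most 1, with equality if and only if $Y_i=X_i=X_{\sigma(i)}$.

**(c)** The three $Z$ factors of a triple have product $\frac18$ if its three $Y$ values are all equal. Otherwise their product is at most $\frac12$, with equality when $Z_i=Y_i$ throughout the triple.

Facts (a) and (b) can be read off Eq. (2). For (c), the factor of $Z_i$ is $\frac12$ when $Y_i=Y_{\tau(i)}$, and otherwise $Z_i=Y_i$ with probability 1. Among three bits that are not all equal, exactly one of the three pairs is equal.

We claim that a splitting exists if and only if some instantiation satisfies

$$P(\mathcal A)\ge 2^{-4m}. \tag{3}$$

Given a splitting $\chi$, set $X_i=Y_i=Z_i=\chi(s_i)$ for every $i$. By (a)–(c), this instantiation has probability $2^{-3m}\cdot1\cdot2^{-m}=2^{-4m}$.

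Conversely, suppose that (3) holds. The upper bounds in (a)–(c) multiply to $2^{-4m}$, so every one of them is attained. By (b), $Y_i=X_i=X_{\sigma(i)}$ for all $i$. Hence $Y_i$ depends only on the element $s_i$, and $\chi(s_i)=Y_i$ defines a colouring (elements in no triple are coloured arbitrarily). By (c), no triple has three equal $Y$ values, so $\chi$ is a splitting. This proves that MAPBNETD is NP-hard.

MAPBNETD is in NP because an instantiation is a certificate. Eq. (1) multiplies $n$ rational numbers from the input, so it can be evaluated exactly and compared with $p$ in polynomial time. The same comparison, applied to a solution of MAPBNET with empty evidence, decides MAPBNETD. Hence MAPBNET is NP-hard. ∎

## 5. Corollaries and further remarks

The theorem contains both topological results of [10]: hardness at logarithmic depth with both degrees at most 2, and hardness at depth at most 4. The latter was obtained there with unbounded in-degree and a functionally specified distribution, neither of which is needed here. Our tables have $O(n)$ entries from a fixed set, and the threshold $2^{-4m}$ takes $O(n)$ bits. The NP-completeness is therefore strong in the same sense as in [10].

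If any one of the three topological bounds is lowered, MAPBNET can be solved in polynomial time. We use the fact that it is polynomial for networks with explicit tables whose underlying undirected graph is a forest [9].

- Every undirected cycle in a directed acyclic graph contains a node with two parents and a node with two children. So a network with maximum in-degree 1, or maximum out-degree 1, is a forest.
- At depth at most 2, no node has both a parent and a child. If both degrees are at most 2, each component is then a path or a cycle, and the components can be optimized separately. In a cycle, try both values of one root. Substituting the value into its children's tables and deleting the root leaves a path.

Finally, the proof does not depend on zero probabilities. Fix a rational $q$ with $\frac12<q<1$, and let a node whose inputs agree take their common value with probability $q$ instead of 1. The bound in (b) becomes $q$, with the same condition for equality. The bound $\frac12$ in (c) becomes $q^2/2$, which still exceeds $\frac18$. The argument then applies unchanged with threshold $2^{-4m}q^{5m}$. So the theorem also holds with all entries in $\{1-q,\frac12,q\}$, for any such fixed $q$. Park and Darwiche [8, Theorem 2] have an analogous result on nearly uniform tables for the more general problem in which only some variables are maximized and the rest are summed out; see [5] for more on that problem.
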